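# Optimal distortion of non-overlapping approximations to the overlapping group lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Li (2024) constructed a separable upper bound for the overlapping group lasso norm and proved that no other separable $\ell_{q_1}/\ell_{q_2}$ norm lies between the two. This property does not control the ratio of the two norms, which for their construction can be of order $\sqrt p$ in dimension $p$. We determine the best possible exponent of this ratio in the same family. For arbitrary groups and weights, a separable $\ell_{6/5}/\ell_{3/2}$ norm approximates the overlapping group lasso within a factor $8p^{1/6}(\log_2 2p)^{1/3}$. For some group structures, no member of the family does better than $p^{1/6}/7$. Every fixed pair $(q_1,q_2)$ other than $(6/5,3/2)$ has a strictly larger worst-case exponent. If the approximation must be an ordinary non-overlapping group lasso, the optimal worst-case factor lies between $p^{1/4}/4$ and $4p^{1/4}$, and one convex program yields the upper bound.

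**Keywords:** overlapping group lasso · separable relaxation · distortion · mixed norms · high-dimensional regression

## 1 Introduction

The group lasso (Yuan and Lin, 2006) penalizes a weighted sum of Euclidean norms over prescribed groups of parameters. In gene pathway analysis, hierarchical models and graphical models, one parameter often belongs to several groups (Jenatton et al., 2011; Cheng et al., 2017). The penalty then no longer splits into independent blocks, and it is natural to replace it by one defined on a partition.

Several replacements have been proposed. Cheng et al. (2017) used a weighted lasso. Zhao (2023) bounded the penalty below by a weighted $\ell_1$ norm and above by a weighted $\ell_2$ norm. The closest work to ours is Qi and Li (2024), who put coordinates with identical group memberships in one block and add the corresponding weights. Their Theorem 1 shows that the resulting upper bound cannot be lowered within the family of separable $\ell_{q_1}/\ell_{q_2}$ norms. Each of these replacements can nevertheless differ from the original norm by a factor of order $\sqrt p$. A related literature approximates sums of norms by sparse subsums (Jambulapati et al., 2023; Manoj and Ovsiankin, 2023), but the retained groups may still overlap.

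This paper gives a quantitative strengthening of the theorem of Qi and Li. We construct a relaxation in their family that also cannot be lowered, and whose ratio to the original norm is at most $p^{1/6+o(1)}$. We prove that the exponent $1/6$ is optimal. We also solve the problem, up to a constant, for ordinary group lasso relaxations. The upper bounds need no assumption on group sizes, overlaps or weights.

| Relaxation | Worst-case ratio to the overlapping norm |
|---|---|
| Qi and Li (2024) | $\Theta(p^{1/2})$ |
| Best $\ell_1/\ell_2$ norm (Theorem 2) | $\Theta(p^{1/4})$ |
| Best $\ell_{q_1}/\ell_{q_2}$ norm (Theorem 1) | $\Omega(p^{1/6})$ and $O(p^{1/6}\log^{1/3}p)$ |

Section 2 describes the two constructions and states their optimality. Section 3 derives error bounds for the corresponding penalized estimators, and Section 4 discusses what remains open. The proofs are in the Appendix.

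## 2 Methodology

**Notation and Preliminaries.** Write $[p]=\{1,\dots,p\}$. For $T\subseteq[p]$, the vector $\beta_T$ agrees with $\beta$ on $T$ and vanishes elsewhere, and $\mathbf 1_T$ is the indicator of $T$. The standard basis vectors are $e_j$, and products of vectors are coordinatewise. We use $\|\cdot\|_q$ for all $0<q\le\infty$, with $1/\infty=0$. Throughout, $\Lambda=\log_2(2p)$.

### 2.1 Overlapping Group Lasso and Its Separable Relaxations

Let $G_1,\dots,G_m$ be nonempty sets covering $[p]$, with weights $w_g>0$. The overlapping group lasso norm is
$$\phi(\beta)=\sum_{g\in[m]}w_g\|\beta_{G_g}\|_2 .$$
We abbreviate $j\in G_g$ to $g\ni j$ under summation signs, and put $W_j=\phi(e_j)=\sum_{g\ni j}w_g$.

Let $\mathcal F(q_1,q_2)$ consist of the functions
$$\psi(\beta)=\big\|\,(v_B\|\beta_B\|_{q_2})_{B\in P}\,\big\|_{q_1},$$
where $P$ is a partition of $[p]$ and all $v_B>0$. Let $\mathcal F$ be the union of these classes over $0<q_1,q_2\le\infty$. This is the family of Qi and Li, with the weights placed inside the outer norm. We omit the exponent zero, which does not give a homogeneous function.

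**Definition 1.** A *relaxation* of $\phi$ is a function $\psi\in\mathcal F$ with $\psi\ge\phi$. Its *distortion* is
$$D(\psi)=\max_{\beta\ne0}\psi(\beta)/\phi(\beta).$$
It is *undominated* if no other relaxation $\psi'$ satisfies $\psi'\le\psi$.

Call a maximal set of coordinates with identical group memberships a *cell*. The norm of Qi and Li is $\psi^{\mathcal G}(\beta)=\sum_C W_C\|\beta_C\|_2$, where $C$ runs over the cells and $W_C$ is the common value of $W_j$ on $C$. Their Theorem 1 says that $\psi^{\mathcal G}$ is undominated.

An undominated relaxation can be far from $\phi$. For $\phi=\|\cdot\|_2+p^{-1/2}\|\cdot\|_1$, we have $\psi^{\mathcal G}=(1+p^{-1/2})\|\cdot\|_1$, whose distortion exceeds $\sqrt p/2$. The relaxation $2\|\cdot\|_2$ has distortion at most $2$. This example gives the worst order for $\psi^{\mathcal G}$, since Cauchy–Schwarz within each group shows that $\psi^{\mathcal G}\le\sqrt p\,\phi$.

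### 2.2 The Non-overlapping Approximation with the Optimal Exponent

The construction has three steps.

**Step 1: greedy partition.** Having chosen $B_1,\dots,B_{i-1}$, let $B_i$ minimize
$$\phi(\mathbf 1_B)/|B|^{3/4}$$
over the nonempty subsets $B$ of the remaining coordinates. Continue until no coordinate remains. Let $\rho_i$ be the minimum value, let $s_i=|B_i|$, and set $r_j=\rho_i$ for $j\in B_i$. A greedy rule that divides cost by a fractional power of size was used by Jia et al. (2005) for universal set cover.

**Step 2: sharing each group among the blocks.** Define
$$c_{gi}=\frac{\sqrt{|G_g\cap B_i|}}{\phi(\mathbf 1_{B_i})},\qquad M_g=\sum_i s_ic_{gi},\qquad \theta_{gi}=\Big(\frac{s_ic_{gi}}{M_g}\Big)^{1/2}.$$
These quantities satisfy
$$\sum_g w_gc_{gi}=1,\qquad \sum_g w_gM_g=p,\qquad \sum_i\theta_{gi}^2=1. \tag{1}$$
For $j\in B_i$, put $a_j=\sum_{g\ni j}w_g\theta_{gi}>0$.

**Step 3: refinement and weights.** Split $B_i$ into the sets $B_{il}=\{j\in B_i:2^l\le a_j<2^{l+1}\}$, $l\in\mathbb Z$, and discard the empty ones. With $u_{il}=(2^l\rho_i^2)^{1/3}$, define
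$$\chi(\beta)=\Big(\sum_{i,l}\big(u_{il}\|\beta_{B_{il}}\|_{3/2}\big)^{6/5}\Big)^{5/6},\qquad \psi^\star=2^{2/3}p^{1/6}\chi. \tag{2}$$

Step 1 produces a weighted $\ell_{4/3}$ lower bound for $\phi$, and Steps 2 and 3 produce an $\ell_1/\ell_2$ lower bound. The norm $\chi$ interpolates between them, because
$$\big(\tfrac56,\tfrac23\big)=\tfrac23\big(\tfrac34,\tfrac34\big)+\tfrac13\big(1,\tfrac12\big).$$
The shares $\theta_{gi}$ are chosen so that the reverse comparison costs only a factor of order $p^{1/6}$.

**Theorem 1.**

1. *For all groups and weights, the norm $\psi^\star\in\mathcal F(6/5,3/2)$ satisfies*
$$\phi(\beta)\le\psi^\star(\beta)\le 8\,p^{1/6}\Lambda^{1/3}\,\phi(\beta)\qquad\text{for all }\beta\in\mathbb R^p.$$
*The same inequalities hold for some undominated relaxation in $\mathcal F$.*

2. *For every $p$ there are groups and weights, with each coordinate in at most two groups, for which every relaxation in $\mathcal F$ has distortion at least $p^{1/6}/7$.*

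3. *For every $(q_1,q_2)\ne(6/5,3/2)$ there is $\epsilon>0$ with the following property. For every $p$ there are groups and weights for which every relaxation in $\mathcal F(q_1,q_2)$ has distortion at least $p^{1/6+\epsilon}/8$.*

In part 2, the partition, its weights and both exponents may all depend on the given groups and weights.

### 2.3 The Optimal Approximation by a Non-overlapping Group Lasso

The class $\mathcal F(1,2)$ is of separate interest, because its proximal operator is blockwise soft thresholding. Let $L_l=\{j:2^l\le W_j<2^{l+1}\}$ for $l\in\mathbb Z$.

**Step 1: scaling.** Solve the convex program
$$z\in\operatorname*{arg\,min}_{x\in(0,\infty)^p}\Big\{\phi(x)-\frac1p\sum_j\log x_j\Big\}. \tag{3}$$
This is the scaling behind the factorization theorem of Lozanovskii (1969).

**Step 2: thresholding.** Put $H=\{j:W_jz_j\ge2p^{-3/4}\}$ and
$$\psi^\circ(\beta)=\sum_{j\notin H}W_j|\beta_j|+p^{1/4}\sum_l2^l\|\beta_{H\cap L_l}\|_2. \tag{4}$$

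**Theorem 2.**

1. *For all groups and weights, $\phi\le\psi^\circ\le4p^{1/4}\phi$.*
2. *If there are $m$ groups and $K$ cells, some relaxation in $\mathcal F(1,2)$ has distortion at most $4\min\{K^{1/4},m^{1/2}\}$.*
3. *For $\phi=\|\cdot\|_2+\lceil\sqrt p/2\rceil^{-1/2}\|\cdot\|_1$, every relaxation in $\mathcal F(1,2)$ has distortion at least $p^{1/4}/4$.*

In terms of $m$, the gain over $\psi^{\mathcal G}$ can be exponential. Take unit weights and one coordinate for each of the $2^m-1$ nonempty membership patterns. The all-ones vector shows that $D(\psi^{\mathcal G})\ge2^{(m-1)/2}$, whereas part 2 gives $4\sqrt m$.

## 3 Statistical Properties

A distortion bound lets us state guarantees for a relaxed estimator in terms of the original norm. Consider the model $Y=X\beta^*+\varepsilon$ with $X\in\mathbb R^{n\times p}$, and let
$$\hat\beta\in\operatorname*{arg\,min}_\beta\ \frac1{2n}\|Y-X\beta\|_2^2+\lambda_n\psi(\beta),\qquad\lambda_n>0.$$
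Let $\phi^*$ be the dual norm of $\phi$, and put
$$\Gamma=\max\{\phi(u):\|u\|_2\le1,\ \operatorname{supp}(u)\subseteq\operatorname{supp}(\beta^*)\}.$$
The next statement follows from the standard argument for regularized estimators (Negahban et al., 2012).

**Proposition 1.** *Let $\psi$ be a norm with $\phi\le\psi\le D\phi$, and suppose that $\lambda_n\ge2\phi^*(X^\top\varepsilon/n)$.*

1. *For every design, $\|X(\hat\beta-\beta^*)\|_2^2/n\le3D\lambda_n\phi(\beta^*)$.*
2. *Suppose also that $\psi\in\mathcal F(1,2)$ and that $\|Xu\|_2/\sqrt n\ge2\kappa\|u\|_2-\tau\phi(u)$ for all $u$, where $\kappa>0$, $\tau\ge0$ and $4D\Gamma\tau\le\kappa$. Then $\|\hat\beta-\beta^*\|_2\le3D\Gamma\lambda_n/\kappa^2$.*

With $\psi=\phi$ and $D=1$, part 1 is the usual prediction bound for the overlapping group lasso. It passes to $\psi^\star$ at a cost of $8p^{1/6}\Lambda^{1/3}$, for any overlap pattern. Both parts apply with $D=4\min\{K^{1/4},m^{1/2}\}$ to the norm in part 2 of Theorem 2.

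## 4 Discussion

The optimal worst-case distortion exponent is $1/6$ for separable $\ell_{q_1}/\ell_{q_2}$ relaxations and $1/4$ for group lasso relaxations. Two questions remain for the larger family. We do not know whether the factor $\Lambda^{1/3}$ can be removed. Also, Step 1 of Section 2.2 is a search over subsets, for which we claim no polynomial-time algorithm. The construction of Section 2.3 needs only the convex program (3).

Our optimality statements concern approximation of the norm. We do not claim that the bounds of Proposition 1 are minimax. Our blocks may also merge different cells, so the support recovery results of Qi and Li do not automatically carry over.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We use four lemmas, proved in Section A.2. For nested groups, the first is closely related to the classical blocking technique (Grosse-Erdmann, 1998).

**Lemma 1.** *Let $\omega_g\ge0$ and $B\subseteq[p]$, and suppose that $\sum_{g\ni j}\omega_g>0$ for all $j\in B$. Put $B(l)=\{j\in B:2^l\le\sum_{g\ni j}\omega_g<2^{l+1}\}$. Then, for all $\beta$,*
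$$\sum_{l\in\mathbb Z}2^l\|\beta_{B(l)}\|_2\le2\sum_g\omega_g\|\beta_{G_g\cap B}\|_2 .$$

**Lemma 2.** *The greedy partition has the following properties.*

- (i) *$\phi(\mathbf 1_S)\ge|S|^{3/4}\min_{j\in S}r_j$ for every nonempty $S\subseteq[p]$.*
- (ii) *$\sum_{g\ni j}w_g/c_{gi}\le2\rho_i^2\sqrt{s_i}$ for every $j\in B_i$.*
- (iii) *$r_j\le W_j\le2p^{1/4}r_j$ for every $j$.*

**Lemma 3.** *For all $\beta$, $\|r\beta\|_{4/3}\le8\sqrt\Lambda\,\phi(\beta)$.*

**Lemma 4.** *Let $\psi\in\mathcal F(q_1,q_2)$ satisfy $\phi\le\psi\le D\phi$. Put $\alpha=1/q_1$ and $\gamma=1/q_2$.*

- (a) *If $\alpha\le\gamma$ and $\phi$ is the sum of the Euclidean norms of the rows of an $N\times N$ array, then $D\ge\sqrt N$.*
- (b) *If $\alpha\ge\gamma$ and $\phi=\|\cdot\|_1$ on $\mathbb R^d$, then $D\ge d^{1-\alpha}$.*
- (c) *If $\alpha\ge\gamma$ and $\phi=\|\cdot\|_2$ on $\mathbb R^d$, then $D\ge d^{\gamma-1/2}$.*
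- (d) *If $\phi=\|\cdot\|_2+k^{-1/2}\|\cdot\|_1$ on $\mathbb R^d$ with $k\in[d]$, then*
$$D\ge\min\big\{\tfrac12k^{\alpha-1/2},\ \tfrac14(d/k)^{1-\gamma}\big\}.$$

**Proof of part 1.**

*The upper bound on $\psi^\star$.* Put $A_{il}=2^l\|\beta_{B_{il}}\|_2$ and $Z_{il}=\rho_i\|\beta_{B_{il}}\|_{4/3}$. Apply Lemma 1 to each $B_i$ with $\omega_g=w_g\theta_{gi}$, and then use Cauchy–Schwarz and (1):
$$\|A\|_1\le2\sum_gw_g\sum_i\theta_{gi}\|\beta_{G_g\cap B_i}\|_2\le2\phi(\beta).$$
Lemma 3 gives $\|Z\|_{4/3}=\|r\beta\|_{4/3}\le8\sqrt\Lambda\,\phi(\beta)$.

Hölder's inequality gives $\|x\|_{3/2}\le\|x\|_2^{1/3}\|x\|_{4/3}^{2/3}$, so $u_{il}\|\beta_{B_{il}}\|_{3/2}\le A_{il}^{1/3}Z_{il}^{2/3}$. A second application, over the indices $(i,l)$, yields
$$\chi(\beta)\le\|A\|_1^{1/3}\|Z\|_{4/3}^{2/3}\le2^{1/3}\cdot4\Lambda^{1/3}\phi(\beta).$$
By (2), $\psi^\star\le8p^{1/6}\Lambda^{1/3}\phi$.

*The inequality $\phi\le\psi^\star$.* For $j\in B_{il}$, the definition of $\theta_{gi}$, Cauchy–Schwarz and Lemma 2(ii) give
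$$\begin{aligned}
\sum_{g\ni j}\frac{w_g}{(c_{gi}M_g)^{1/4}}
&=s_i^{-1/4}\sum_{g\ni j}w_g\Big(\frac{\theta_{gi}}{c_{gi}}\Big)^{1/2}\\
&\le s_i^{-1/4}a_j^{1/2}\big(2\rho_i^2\sqrt{s_i}\big)^{1/2}
=\sqrt{2a_j}\,\rho_i\le2u_{il}^{3/2}.
\end{aligned}\tag{5}$$
Fix $\beta\ne0$ and define
$$y_i=\Big(\sum_lu_{il}^{3/2}\|\beta_{B_{il}}\|_{3/2}^{3/2}\Big)^{2/3},\qquad R=\sum_iy_i^{6/5}.$$
Since $\|\cdot\|_{3/2}\le\|\cdot\|_{6/5}$, we have $R^{5/6}\le\chi(\beta)$. Next set
$$Q_g=\sum_ic_{gi}y_i^{6/5},\qquad\pi_g=(M_gQ_g)^{1/4}.$$
By (1), $\sum_gw_gQ_g=R$ and $\sum_gw_gM_g=p$. Cauchy–Schwarz therefore gives
$$\sum_gw_g\pi_g^2\le\sqrt{pR}. \tag{6}$$

If $j\in G_g\cap B_i$ and $\beta_j\ne0$, then $\pi_g\ge(c_{gi}M_g)^{1/4}y_i^{3/10}>0$. Hence, by (5),
$$\sum_{g:\,\beta_{G_g}\ne0}\frac{w_g}{\pi_g}\|\beta_{G_g}\|_{3/2}^{3/2}
\le\sum_{i:\,y_i>0}y_i^{-3/10}\sum_l2u_{il}^{3/2}\|\beta_{B_{il}}\|_{3/2}^{3/2}=2R. \tag{7}$$
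Apply Hölder's inequality over the groups with $\beta_{G_g}\ne0$, and use (6) and (7):
$$\begin{aligned}
\phi(\beta)\le\sum_gw_g\|\beta_{G_g}\|_{3/2}
&\le\Big(\sum_gw_g\pi_g^2\Big)^{1/3}\Big(\sum_g\frac{w_g}{\pi_g}\|\beta_{G_g}\|_{3/2}^{3/2}\Big)^{2/3}\\
&\le2^{2/3}p^{1/6}R^{5/6}\le\psi^\star(\beta).
\end{aligned}$$

*An undominated relaxation.* Parametrize the functions $\psi\in\mathcal F$ with $\phi\le\psi\le\psi^\star$ by $(P,v,\alpha,\gamma)$, where $\alpha=1/q_1$ and $\gamma=1/q_2$. Set $\alpha=1$ if $P$ has one block, and $\gamma=1$ if all blocks are singletons. These conventions do not change $\psi$.

There are finitely many partitions. Evaluation at the vectors $e_j$ confines each $v_B$ to a compact subinterval of $(0,\infty)$. Evaluation at the vectors $e_j+e_k$ then bounds $2^\alpha$ and $2^\gamma$. The value $\psi(\beta)$ is jointly continuous in $(v,\alpha,\gamma,\beta)$, including at $\alpha=0$ and $\gamma=0$. The parameter set is therefore compact, and it is nonempty.

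Choose a member that minimizes the integral of $\psi$ over the Euclidean unit sphere. Any other relaxation below it would belong to the same set and have a smaller integral. So the minimizer is undominated. ∎

**Proof of part 2.** Distortion is always at least one, so assume $p\ge4$. Let $N=\lfloor\sqrt p/2\rfloor\ge\sqrt p/4$. On four disjoint sets of $d=N^2$ coordinates, place the four norms of Lemma 4, with $k=N$ in (d). Let $\phi$ be their sum plus the $\ell_1$ norm of the remaining coordinates. Each coordinate lies in at most two groups.

Restricting a relaxation to one of the four sets preserves its exponents and does not increase its distortion. There are four cases.

- If $\alpha\le\gamma$, then (a) gives $D\ge N^{1/2}$.
- If $\gamma<\alpha\le5/6$, then (b) gives $D\ge N^{1/3}$.
- If $\alpha>\gamma\ge2/3$, then (c) gives $D\ge N^{1/3}$.
- Otherwise $\alpha>5/6$ and $\gamma<2/3$, and (d) gives $D\ge N^{1/3}/4$.

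In every case, $D\ge4^{-4/3}p^{1/6}\ge p^{1/6}/7$. ∎

**Proof of part 3.** If $\alpha\le\gamma$, use (a) with $N=\lfloor\sqrt p\rfloor$, and make the remaining coordinates singleton groups. This gives $D\ge p^{1/4}/\sqrt2$.

Now let $\alpha>\gamma$. If $\alpha<5/6$, use (b) with $d=p$. If $\gamma>2/3$, use (c) with $d=p$. Both give an exponent greater than $1/6$.

In the remaining case, $x=\alpha-\frac12$ and $y=1-\gamma$ are both at least $1/3$, and at least one is larger. Apply (d) with $d=p$ and $k=\lceil p^{y/(x+y)}\rceil\le2p^{y/(x+y)}$. Since $y\le1$, we obtain $D\ge\frac18p^{xy/(x+y)}$. The exponent equals $(1/x+1/y)^{-1}>1/6$. ∎

### A.2 Lemmas for the Proof of Theorem 1

#### A.2.1 Proof of Lemma 1

We may assume that $\beta\ne0$ is supported in $B$. Put $b_g=\|\beta_{G_g}\|_2$ and $\Phi=\sum_g\omega_gb_g$. For $j\in\operatorname{supp}(\beta)$, put $h_j=\sum_{g\ni j}\omega_g/b_g$. Then $\sum_jh_j\beta_j^2=\Phi$, where sums over $j$ are restricted to the support.

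List the groups with $\omega_gb_g>0$ in nonincreasing order of $b_g$. Assign them consecutive intervals of lengths $\omega_g$, starting at zero. Let $b(x)$ be the nonincreasing step function equal to $b_g$ on the interval of $g$. Its integral is $\Phi$.

Suppose that $j\in B(l)$ and $\beta_j\ne0$. The intervals of the groups containing $j$ have total length at least $2^l$, and $h_j$ is the integral of $1/b$ over them. Since $1/b$ is nondecreasing,
$$h_j\ge\int_0^{2^l}\frac{dx}{b(x)}\ge\int_{2^{l-1}}^{2^l}\frac{dx}{b(x)}\ge\frac{4^{l-1}}{I_l},\qquad\text{where } I_l=\int_{2^{l-1}}^{2^l}b(x)\,dx.$$
The last inequality is Cauchy–Schwarz. The intervals defining the $I_l$ are disjoint, so $\sum_lI_l\le\Phi$. Summing over the $l$ with $\beta_{B(l)}\ne0$ and using Cauchy–Schwarz again,
$$\sum_l2^{l-1}\|\beta_{B(l)}\|_2\le\sum_lI_l^{1/2}\Big(\sum_{j\in B(l)}h_j\beta_j^2\Big)^{1/2}\le\Phi.\qquad∎$$

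#### A.2.2 Proof of Lemma 2

Let $B_i$ be the first block that meets $S$. The set $S$ was a candidate at step $i$, so $\phi(\mathbf 1_S)\ge\rho_i|S|^{3/4}$. This proves (i). Taking $S=\{j\}$ gives $r_j\le W_j$.

Let $j\in B_i$ and write $d_g=|G_g\cap B_i|$. The minimality of $B_i$ gives
$$\phi(\mathbf 1_{B_i\setminus\{j\}})\ge\rho_i(s_i-1)^{3/4}\ge\rho_i(s_i-1)s_i^{-1/4},$$
which also holds when $s_i=1$. Therefore
$$\frac12\sum_{g\ni j}\frac{w_g}{\sqrt{d_g}}\le\sum_{g\ni j}w_g\big(\sqrt{d_g}-\sqrt{d_g-1}\big)=\phi(\mathbf 1_{B_i})-\phi(\mathbf 1_{B_i\setminus\{j\}})\le\rho_is_i^{-1/4}.$$
Multiplying by $2\phi(\mathbf 1_{B_i})=2\rho_is_i^{3/4}$ proves (ii). Using $d_g\le s_i$ in the same display gives $W_j\le2\rho_is_i^{1/4}$, which completes (iii). ∎

#### A.2.3 Proof of Lemma 3

For disjoint sets $S_k$, Minkowski's inequality gives
$$\Big(\sum_k\phi(\beta_{S_k})^2\Big)^{1/2}\le\sum_gw_g\Big(\sum_k\|\beta_{G_g\cap S_k}\|_2^2\Big)^{1/2}\le\phi(\beta). \tag{8}$$
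Taking singletons shows that $\|W\beta\|_2\le\phi(\beta)$. For $k\in\mathbb Z$, let $C_k=\{j:2^k\le r_j<2^{k+1}\}$.

*One scale.* Suppose that $\beta$ is supported in $C_k$ and $\phi(\beta)=1$. For $j\in\operatorname{supp}(\beta)$, set $h_j=\sum_{g\ni j}w_g/\|\beta_{G_g}\|_2$, so that $\sum_jh_j\beta_j^2=1$. For $S\subseteq\operatorname{supp}(\beta)$, Cauchy–Schwarz gives
$$\phi(\mathbf 1_S)^2\le\phi(\beta)\sum_{g:\,\beta_{G_g}\ne0}\frac{w_g|G_g\cap S|}{\|\beta_{G_g}\|_2}=\sum_{j\in S}h_j.$$
Order the values as $h_{(1)}\le h_{(2)}\le\cdots$, and let $S$ index the first $\nu$ of them. Lemma 2(i) gives $4^k\nu^{3/2}\le\nu h_{(\nu)}$. Thus
$$\sum_jh_j^{-2}\le16^{-k}\sum_{\nu\le p}\frac1\nu\le16^{-k}\Lambda.$$
By Hölder's inequality,
$$\|\beta\|_{4/3}\le\Big(\sum_jh_j\beta_j^2\Big)^{1/2}\Big(\sum_jh_j^{-2}\Big)^{1/4}\le2^{-k}\Lambda^{1/4}.$$
By homogeneity, every $\beta\in\mathbb R^p$ therefore satisfies
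$$\|r\beta_{C_k}\|_{4/3}\le2\Lambda^{1/4}\phi(\beta_{C_k}). \tag{9}$$

*Nearby scales.* Let $T=\lceil\log_2(4p^{5/4})\rceil\le3\Lambda$. For $t\in\mathbb Z$, let $E_t=\{j:2^{tT}\le r_j<2^{(t+1)T}\}$, a union of $T$ of the sets $C_k$. On $\mathbb R^T$ we have $\|\cdot\|_{4/3}\le T^{1/4}\|\cdot\|_2$. Combining this with (9) and (8) gives
$$\|r\beta_{E_t}\|_{4/3}\le2(T\Lambda)^{1/4}\phi(\beta_{E_t}). \tag{10}$$

*Distant scales.* Let $t(g)$ be the least $t$ for which $G_g$ meets $E_t$. A group with $t(g)\le t-2$ contains a coordinate with $r_j<2^{(t-1)T}$. By Lemma 2(iii), the total weight of these groups is at most
$$p\cdot2p^{1/4}2^{(t-1)T}\le\tfrac12\,2^{tT}.$$
On the other hand, $\phi(\beta_{E_t})\ge\|W\beta_{E_t}\|_2\ge2^{tT}\|\beta_{E_t}\|_2$. These groups therefore contribute at most half of $\phi(\beta_{E_t})$. Groups with $t(g)>t$ contribute nothing. Hence
$$\phi(\beta_{E_t})\le2\sum_{g:\,t(g)\in\{t-1,t\}}w_g\|\beta_{G_g\cap E_t}\|_2.$$
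When we sum over $t$, each group appears for two values of $t$, on disjoint sets of coordinates. So $\sum_t\phi(\beta_{E_t})\le2\sqrt2\,\phi(\beta)$. The triangle inequality and (10) now give
$$\|r\beta\|_{4/3}\le4\sqrt2\cdot3^{1/4}\sqrt\Lambda\,\phi(\beta)\le8\sqrt\Lambda\,\phi(\beta).\qquad∎$$

#### A.2.4 Proof of Lemma 4

Let $P$ and $v$ define $\psi$. For $j\in B\in P$, we have $W_j\le v_B=\psi(e_j)\le DW_j$.

**(a)** We compare rows with transversals, in the spirit of Kwapień and Schütt (1989). We use the theorem of Kőnig (1916): the edges of a bipartite multigraph of maximum degree $N$ can be coloured with $N$ colours so that edges sharing a vertex have different colours.

Let $R_1,\dots,R_N$ be the rows. Cut each $B\in P$ into pieces of size $N$ and at most one smaller piece. Form a bipartite multigraph in which each coordinate is an edge joining its row to its piece. Let $T_1,\dots,T_N$ be the colour classes given by Kőnig's theorem. Each $T_c$ has exactly one coordinate in every row, so $\phi(\mathbf 1_{T_c})=N$. Moreover,
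$$|B\cap T_c|\in\big\{\lfloor|B|/N\rfloor,\ \lceil|B|/N\rceil\big\}\qquad\text{for all }B\in P.$$

Suppose that $q_1<\infty$. The function $x\mapsto x^{q_1/q_2}$ is convex. Among all ways of writing $|B|$ as a sum of $N$ nonnegative integers, the balanced one minimizes the sum of this function. Therefore
$$\begin{aligned}
N\cdot N^{q_1}\le\sum_c\psi(\mathbf 1_{T_c})^{q_1}
&=\sum_Bv_B^{q_1}\sum_c|B\cap T_c|^{q_1/q_2}\\
&\le\sum_Bv_B^{q_1}\sum_c|B\cap R_c|^{q_1/q_2}
=\sum_c\psi(\mathbf 1_{R_c})^{q_1}\le N(D\sqrt N)^{q_1}.
\end{aligned}$$
Suppose instead that $q_1=\infty$. Each block $B$ meets some row in at least $\lceil|B|/N\rceil$ coordinates, so
$$N\le\psi(\mathbf 1_{T_1})\le\max_c\psi(\mathbf 1_{R_c})\le D\sqrt N.$$
In both cases, $D\ge\sqrt N$.

**(b)** Since $q_1\le q_2$ and $v_B\le D$, we have $\psi\le D\|\cdot\|_{q_1}$. At the all-ones vector, this gives $d\le Dd^\alpha$.

**(c)** Since $q_1\le q_2$ and $v_B\ge1$, we have $\psi\ge\|\cdot\|_{q_2}$. At the all-ones vector, this gives $d^\gamma\le D\sqrt d$.

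**(d)** If $P$ has at least $k$ blocks, let $S$ contain one coordinate from each of $k$ blocks. Since $v_B\ge1$,
$$k^\alpha\le\psi(\mathbf 1_S)\le D\phi(\mathbf 1_S)=2D\sqrt k.$$
Otherwise, let $S$ contain $\lceil k|B|/d\rceil$ coordinates from each block $B$. Then $|S|\le2k$, so $\phi(\mathbf 1_S)\le4\sqrt k$. In every block, $\|\mathbf 1_{S\cap B}\|_{q_2}\ge(k/d)^\gamma\|\mathbf 1_B\|_{q_2}$. Hence
$$4D\sqrt k\ge\psi(\mathbf 1_S)\ge(k/d)^\gamma\,\psi(\mathbf 1_{[d]})\ge(k/d)^\gamma\,d/\sqrt k.$$
The two cases give the two terms of the minimum. ∎

### A.3 Proof of Theorem 2

**Part 1.** For positive $x$, we have $\phi(x)\ge\max_jW_jx_j$. The objective in (3) is thus at least $p^{-1}\sum_j(W_jx_j-\log x_j)$, so its minimum is attained in the open orthant, where it is differentiable.

Put $h_j=\sum_{g\ni j}w_g/\|z_{G_g}\|_2$. Stationarity gives $h_jz_j^2=1/p$, and so $\phi(z)=\sum_jh_jz_j^2=1$. Two applications of Cauchy–Schwarz give
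$$\phi(\beta)\le\phi(z)^{1/2}\Big(\sum_gw_g\frac{\|\beta_{G_g}\|_2^2}{\|z_{G_g}\|_2}\Big)^{1/2}=\Big(\sum_j\frac{\beta_j^2}{pz_j^2}\Big)^{1/2}, \tag{11}$$
$$\phi(\beta)\ge\sum_gw_g\frac{\sum_{j\in G_g}z_j|\beta_j|}{\|z_{G_g}\|_2}=\sum_j\frac{|\beta_j|}{pz_j}. \tag{12}$$

For $j\in H\cap L_l$, we have $1/(\sqrt p\,z_j)\le\frac12p^{1/4}W_j\le p^{1/4}2^l$. By (11),
$$\phi(\beta_{H\cap L_l})\le p^{1/4}2^l\|\beta_{H\cap L_l}\|_2.$$
The triangle inequality now gives $\phi\le\psi^\circ$.

For $j\notin H$, we have $W_j<2p^{1/4}/(pz_j)$. By (12), the first term of (4) is at most $2p^{1/4}\phi(\beta)$. Lemma 1, with $B=H$ and $\omega=w$, gives the same bound for the second term. Thus $\psi^\circ\le4p^{1/4}\phi$.

**Part 2.** Every group is a union of cells. So $\phi(\beta)$ is an overlapping group lasso norm of the vector $x=(\|\beta_C\|_2)_C\in\mathbb R^K$. A non-overlapping $\ell_1/\ell_2$ norm of $x$ is also such a norm of $\beta$. Part 1 in dimension $K$ therefore gives distortion at most $4K^{1/4}$.

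For the other bound, use Cauchy–Schwarz, the inequality $\sum_{g\ni j}w_g^2\le W_j^2$, and Lemma 1:
$$\phi(\beta)\le\sqrt m\,\|W\beta\|_2\le\sqrt m\sum_l2^{l+1}\|\beta_{L_l}\|_2\le4\sqrt m\,\phi(\beta).$$
The third expression belongs to $\mathcal F(1,2)$.

**Part 3.** Apply Lemma 4(d) with $\alpha=1$, $\gamma=1/2$, $d=p$ and $k=\lceil\sqrt p/2\rceil$. Since $\sqrt p/2\le k\le\sqrt p$, both terms of the minimum are at least $p^{1/4}/4$. ∎

### A.4 Proof of Proposition 1

Let $\Delta=\hat\beta-\beta^*$. The optimality of $\hat\beta$, the condition on $\lambda_n$ and the inequality $\phi\le\psi$ give
$$\frac{\|X\Delta\|_2^2}{2n}\le\frac{\lambda_n}2\psi(\Delta)+\lambda_n\psi(\beta^*)-\lambda_n\psi(\hat\beta). \tag{13}$$
Since $\psi(\Delta)\le\psi(\hat\beta)+\psi(\beta^*)$, the right side is at most $\frac32\lambda_n\psi(\beta^*)\le\frac32D\lambda_n\phi(\beta^*)$. This proves part 1.

For part 2, let $P_0$ be the set of blocks that meet $\operatorname{supp}(\beta^*)$. Let $J$ be their union and $V=(\sum_{B\in P_0}v_B^2)^{1/2}$. Choose $j_B\in B\cap\operatorname{supp}(\beta^*)$ for each $B\in P_0$, and set $u=\sum_{B\in P_0}v_Be_{j_B}$. Then $V^2=\psi(u)\le D\phi(u)\le D\Gamma V$, so $V\le D\Gamma$.

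Because $\psi$ is additive over blocks, (13) implies
$$\|X\Delta\|_2^2/n\le\lambda_n\big(3\psi(\Delta_J)-\psi(\Delta_{J^c})\big).$$
Also, $\psi(\Delta_J)\le V\|\Delta\|_2$ by Cauchy–Schwarz. It follows that
$$\phi(\Delta)\le\psi(\Delta)\le4\psi(\Delta_J)\le4D\Gamma\|\Delta\|_2.$$
The design condition then gives $\|X\Delta\|_2/\sqrt n\ge\kappa\|\Delta\|_2$. Hence $\kappa^2\|\Delta\|_2^2\le3\lambda_nD\Gamma\|\Delta\|_2$, which proves part 2. ∎
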